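# The Limits of Dominance in an Assignment Problem with Interdependent Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment problem of Daddario, McLean and Postlewaite, with finitely many states and finite, conditionally i.i.d. signals of full support. We ask how many of a buyer's $n-1$ opponents may behave arbitrarily while truthful reporting remains his exact best response. If the assignment must be exactly efficient, even one is too many. If only approximate efficiency is required, we identify an explicit fraction $\varepsilon^*$ of the order of the least squared Hellinger distance between the states' signal distributions. Every mechanism that tolerates a larger fraction has a worst-case surplus loss of order $n$. Both negative results hold with a constant seller cost and unlimited transfers. With two states, every smaller fraction is tolerated by a randomized, interim individually rational mechanism whose expected loss and deficit are exponentially small. With more states, we determine the largest tolerable fraction within a factor of eight.

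## 1. Introduction

Consider a regulator who must assign spectrum licenses to firms. Each firm privately knows how its valuations and interference costs depend on a pending policy decision, and each has a noisy signal about that decision. The regulator wants to pool the signals before assigning the licenses. A firm, however, may doubt that all of its rivals will report their signals honestly. If it expects the pooled estimate to be distorted, it has a reason to offset the distortion by misreporting its own valuations.

Daddario, McLean and Postlewaite (2023), henceforth DMP, propose a two-stage mechanism for this problem. Scoring rules elicit the signals, and VCG transfers elicit valuations and externality costs. The outcome is efficient, and total rewards vanish as the market grows. DMP also introduce a solution concept that asks truthful behavior to be optimal against arbitrary strategies of the other buyers. In this paper, we ask how much of that dominance any mechanism can deliver.

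Call a mechanism *$k$-dominant* if truthful reporting is a best response whenever at most $k$ opponents depart from it. We prove three results.

1. An efficient mechanism cannot in general be even 1-dominant.
2. If $k/n$ stays above an explicit number $\varepsilon^*$, every $k$-dominant mechanism loses surplus of order $n$ on some problem with at most $k$ liars.
3. If there are two states and $k/n$ stays below $\varepsilon^*$, an exponentially small loss suffices. With any number of states, the same is true below $\varepsilon^*/8$.

One might expect the limit to be the fraction of liars that can make two states look alike. It can be much lower. Suppose there are two states and binary signals that are correct with probability $a$.

| Accuracy $a$ | 0.51 | 0.55 | 0.60 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Liars needed to conceal the state | 1.96% | 9.09% | 16.7% | 33.3% | 44.4% |
| Threshold $\varepsilon^*$ | 0.077% | 1.65% | 5.56% | 22.6% | 41.2% |

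Between the two rows, the regulator can learn the state with exponentially small error. She cannot use that knowledge efficiently while keeping incentives exact.

## 2. Related Work

DMP build on the theory of informational size of McLean and Postlewaite (2004, 2015, 2017). Their equilibrium corresponds to $k=0$ in our terminology. McLean and Postlewaite (2024) reduce what the seller and bidders must know in an auction. Gerardi, McLean and Postlewaite (2009) obtain exact equilibrium incentives for experts by slightly distorting the outcome, as we do.

The idea of requiring a best response against $k$ faulty players is due to Eliaz (2002). Doghmi and Ziad (2007) give a Bayesian version for exchange economies with nonexclusive information. Here every signal is noisy, so information is exclusive. Schoenebeck, Yu and Zhang (2021) study peer prediction with a fraction of adversarial respondents, without an allocation problem.

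Our negative results start from the integrability argument of Jehiel and Moldovanu (2001), whose impossibility theorem concerns independent signals. Jehiel et al. (2006) and Bergemann et al. (2024) prove impossibility results in which a buyer knows the others' signals and the others are truthful. Those results do not apply here, because our buyers average over the others' signals. Bergemann et al. also restore incentives by inserting an unbiased estimator of the state, obtained from outside data, into VCG transfers. We use that idea, but must build the estimator from the manipulable reports themselves. Realizing a scaled fractional outcome as a lottery follows Lavi and Swamy (2011).

Two analytic devices are also borrowed. Squares of low-degree polynomials are standard in the study of limited independence (Benjamini, Gurel-Gurevich and Peled, 2012). Combining linear duality with complex analysis of generating functions is familiar from population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). Our Lemmas C and D are $L^1$ relatives of the $L^2$ uncertainty principle of Polyanskiy and Samorodnitsky (2019). We prove all the lemmas that we use.

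## 3. Preliminaries

### 3.1 States and Payoffs

There are $n\ge2$ buyers, indexed by $N=\{1,\dots,n\}$, and $n$ objects. Let $Z$ be the set of $n\times n$ zero-one arrays with at most one 1 in each row and column. Let $Z_{-i}$ consist of the assignments that leave buyer $i$ unmatched. The set $\Theta$ of states has $m\ge2$ elements.

The *type* $t_i$ of buyer $i$ lists valuations $u_{ij}(\theta)$ and externality costs $c_{ij}^{i'j'}(\theta)$, which may be any numbers in $[0,M]$. Supplying object $j$ to buyer $i$ costs $v_{ij}(\theta)\in[0,M]$. Buyer $i$'s gross payoff and total surplus are

$$g_i(z,\theta;t_i)=\sum_j\Big[u_{ij}(\theta)-\sum_{i'\ne i}\sum_{j'\ne j}c_{ij}^{i'j'}(\theta)z_{i'j'}\Big]z_{ij},$$

$$W(z,\theta;t)=\sum_i g_i(z,\theta;t_i)-\sum_{i,j}v_{ij}(\theta)z_{ij}.$$

A buyer maximizes the expectation of $g_i$ minus his payment. We route all payments through the mechanism. Its *deficit* is the sellers' total cost minus the buyers' total payment.

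### 3.2 Stochastic Structure

The state has a full-support prior $\lambda$. Given $\theta$, the signals $b_1,\dots,b_n$ are independent draws from a full-support distribution $Q_\theta$ on a finite set $X$. Let $\mu_x$ be the posterior on $\Theta$ after the single signal $x$.

We assume throughout that the $Q_\theta$ are pairwise distinct and that the $\mu_x$ are pairwise distinct. The second assumption follows from Definition 3(ii) of DMP. The objects $\Theta$, $X$, $\lambda$, $(Q_\theta)$ and $M$ do not vary with $n$.

For a function $D$ of a signal profile, $E_pD$ is its expectation when the coordinates are i.i.d. with law $p\in\Delta(X)$. We write $E_p[D\mid r_S]$ when the coordinates in $S$ are instead fixed at $r_S$. We abbreviate $E_{Q_\theta}$ to $E_\theta$.

### 3.3 The Implementation Problem

As in DMP, the costs $v$ and the stochastic structure are public, while $(b_i,t_i)$ is private. No beliefs about other buyers' types are specified.

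A *mechanism* is a Borel map from reported signals $r$ and reported types $t'$ to a lottery over $Z$ and a payment for each buyer. It is *efficient* if, for all $(r,t')$, the lottery is supported on maximizers of $E[W(z,\theta;t')\mid b=r]$. Given his type, a buyer's *strategy* specifies a reported signal and a reported type for each signal he may observe.

**Definition 1.** A mechanism is *$k$-dominant* if the following holds for every $t$, $i$, $b_i$ and $S\subseteq N\setminus\{i\}$ with $|S|\le k$. If the buyers in $S$ use arbitrary strategies and $i$'s other opponents are truthful, then reporting $(b_i,t_i)$ maximizes $i$'s expected payoff given $b_i$.

By linearity, the definition also covers randomized strategies of the buyers in $S$.

Restricting attention to direct mechanisms loses nothing. Suppose a multistage game has designated strategies that depend only on $(b_i,t_i)$ and are optimal against any $k$ deviators. Playing these strategies on the buyers' behalf gives a $k$-dominant mechanism.

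**Definition 2.** The *$k$-loss* of a mechanism is the supremum of

$$E\Big[\max_{z\in Z}W(z,\theta;t)-W(\tilde z,\theta;t)\Big],$$

where $\tilde z$ is the chosen assignment. The supremum is over all $t$ and all strategy profiles in which types are reported truthfully and all but at most $k$ buyers always report their signals truthfully.

This benchmark uses the true state. Using the posterior given $b$ instead changes the loss by an exponentially small amount, since $|W|=O(n^2)$ and $b$ identifies the state with exponentially small error.

## 4. Exact Efficiency

### 4.1 The Result

**Theorem 1.** *Let $n\ge2$ and $v_{ij}(\theta)\equiv M/2$. No efficient mechanism is 1-dominant.*

The proof uses only types without externalities. It imposes neither individual rationality nor a budget constraint.

### 4.2 Remarks

Read as written, part (ii) of DMP's Definition 2 requires optimality against all strategies of all opponents, including dishonest first-stage reports. Their proof evaluates payoffs with the opponents' first-stage reports equal to the true signals.

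Theorem 1 shows that this gap cannot be closed. Applied to their game, its proof yields a type profile and one lying opponent against whom some buyer gains by reporting his signal honestly and his valuations falsely. First-stage rewards cancel from that comparison, so no reward system removes the gain. Their conclusion that truthful reporting is a Nash equilibrium is unaffected.

## 5. The Problem for Large $n$

### 5.1 The Threshold

Call $\varphi:X\to(-1,1]$ *admissible for $\theta$* if $\sum_xQ_\theta(x)\varphi(x)=0$. For $p\in\Delta(X)$, let

$$\kappa_\theta(p)=\sup_{\varphi\text{ admissible for }\theta}\ \sum_x p(x)\frac{2\varphi(x)}{1+\varphi(x)}. \tag{1}$$

For $\varepsilon\in[0,1]$, define

$$C_\theta(\varepsilon)=\{(1-\varepsilon)Q_\theta+\varepsilon R:R\in\Delta(X)\},\qquad K_\theta(\varepsilon)=\{p:\kappa_\theta(p)\le\varepsilon\}.$$

The first set contains the report frequencies that a fraction $\varepsilon$ of liars can produce in state $\theta$. The second is larger. Roughly, it contains the frequencies that a bounded statistic cannot distinguish from $Q_\theta$ if its mean in state $\theta$ is exactly immune to those liars.

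**Definition 3.** The *threshold* $\varepsilon^*$ is the least $\varepsilon$ such that $C_\theta(\varepsilon)\cap K_{\theta'}(\varepsilon)\neq\emptyset$ for some $\theta\ne\theta'$.

Let $B(p,p')=\sum_x\sqrt{p(x)p'(x)}$, and let

$$h=\min_{\theta\ne\theta'}\,[1-B(Q_\theta,Q_{\theta'})]>0$$

be the least squared Hellinger distance between two states. Lemma B below shows that $\varepsilon^*$ is well defined and that

$$h/2\le\varepsilon^*\le\min\{4h,\,1/2\}. \tag{2}$$

### 5.2 The Main Results

In both theorems, $\varepsilon\in(0,1)$ is fixed and $k=\lfloor\varepsilon n\rfloor$.

**Theorem 2.** *Let $v_{ij}(\theta)\equiv M/2$ and $\varepsilon>\varepsilon^*$. There is $c>0$ such that, for all large $n$, every $k$-dominant mechanism has $k$-loss at least $cn$. If moreover $\varepsilon>\kappa_{\theta'}(Q_\theta)$ for some $\theta\ne\theta'$, as is the case when $\varepsilon>4h$, the same conclusion holds for the 0-loss.*

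**Theorem 3.** *Suppose that $m=2$ and $\varepsilon<\varepsilon^*$, or that $m$ is arbitrary and $\varepsilon<h/2$. There is $c>0$ such that, for all large $n$ and all costs $v$, some $k$-dominant mechanism has $k$-loss at most $e^{-cn}$. Moreover, if at most $k$ buyers use arbitrary strategies and the others are truthful, then conditional on each state $\theta$:*

*(i) with probability at least $1-e^{-cn}$, the assignment maximizes $W(\cdot,\theta;t')$ for the reported types $t'$;*

*(ii) every truthful buyer has a nonnegative expected payoff given his signal;*

*(iii) the expected deficit is at most $e^{-cn}$.*

Thus, with two states, the least loss that can be guaranteed jumps at $\varepsilon^*$ from exponentially small to linear in $n$. With more states, the transition lies in $[h/2,\varepsilon^*]\subseteq[\varepsilon^*/8,\varepsilon^*]$.

The argument has three steps.

*Step 1.* Consider how a buyer's allocation responds to his reported value in one state. Dominance forces the mean of this response in any other state to be exactly unaffected by any $k$ reports (Lemma A).

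*Step 2.* A bounded statistic with this invariance at $Q_\theta$ cannot distinguish $Q_\theta$ from $p$ when $\kappa_\theta(p)<\varepsilon$ (Lemma C). Above $\varepsilon^*$, the allocation therefore responds to the buyer's value in the wrong state as much as in the right one.

*Step 3.* When $\kappa_\theta(p)>\varepsilon$, such statistics do exist and are exponentially close to indicator functions (Lemmas D and E). We use them as weights on the VCG mechanisms of the individual states.

### 5.3 An Example

Let signals be binary. Suppose $Q_\theta$ gives probability $q<1/2$ to one signal and $p$ gives it probability $p_1\in[q,1)$. The maximizer found in Lemma B gives

$$\kappa_\theta(p)=\begin{cases}2[1-B(p,Q_\theta)^2]&\text{if }p_1\le4q(1-q),\\[2pt] (p_1-2q)/(1-2q)&\text{otherwise.}\end{cases}$$

With two states and accuracy $a\in(1/2,1)$, put $q=1-a$ and $p_1=(1-\varepsilon)a$. Solving $\kappa_\theta(p)=\varepsilon$ yields

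$$\varepsilon^*=\begin{cases}\dfrac{2\big(a-\sqrt{(1-a)(3a-1)}\big)}{3a-\sqrt{(1-a)(3a-1)}}&\text{if }a\le5/6,\\[10pt] \dfrac{3a-2}{3a-1}&\text{if }a\ge5/6.\end{cases}$$

As $a\downarrow1/2$, we have $\varepsilon^*\sim2(2a-1)^2$. By comparison, the two sets $C_\theta(\varepsilon)$ first meet at $\varepsilon=(2a-1)/(2a)$.

## 6. Proof of Theorem 1

### 6.1 A Preparatory Lemma

Call $D$ *$k$-invariant at $\theta$* if $E_\theta[D\mid r_S]=E_\theta D$ whenever $|S|\le k$.

Fix distinct states $H$ and $L$. For $(s,s')\in[0,1]^2$, consider the type of buyer $i$ with

$$u_{ii}(H)=Ms,\qquad u_{ii}(L)=Ms',\qquad u_{ii}(\theta)=M/2\ \text{ for all other }\theta,$$

and with all remaining entries zero. Fix $t_{-i}$. Let $f(s,s';r)$ be the probability that $z_{ii}=1$ when these types and the signals $r$ are reported. Define

$$D(r)=\int_0^1[f(1,s';r)-f(0,s';r)]\,ds'\in[-1,1]. \tag{3}$$

**Lemma A.** *If the mechanism is $k$-dominant, then for each $x\in X$ the function $r_{-i}\mapsto D(x,r_{-i})$ is $k$-invariant at $L$.*

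**Proof.** Fix $S\subseteq N\setminus\{i\}$ with $|S|\le k$, and fix $r_S$. Distinct probability vectors are linearly independent, so some $\psi:X\to\mathbb R$ has mean 0 under $Q_H$ and mean 1 under $Q_L$.

Let each $j\in S$ report the type $t_j$ and a signal drawn from

$$Q_L+\delta\,\psi(b_j)(\mathbf 1_{r_j}-Q_L),$$

where $\mathbf 1_{r_j}$ is the point mass at $r_j$. This is a probability vector when $|\delta|$ is small. In state $H$, the report has law $Q_L$ for every such $\delta$. In state $L$, it has law $(1-\delta)Q_L+\delta\mathbf 1_{r_j}$.

Let buyer $i$ observe and report $x$. Write $\bar f_\theta(s,s')$ for the expectation of $f$ in state $\theta$, and $U(s,s')$ for his truthful expected payoff. For a fixed report, his payoff is affine in his true $(s,s')$. Optimality of the truthful report therefore makes $U$ convex, with subgradient

$$M\big(\mu_x(H)\bar f_H,\ \mu_x(L)\bar f_L\big).$$

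We compute $U(1,1)-U(1,0)-U(0,1)+U(0,0)$ by integrating along each pair of opposite edges of the square. This gives

$$\mu_x(L)\int_0^1[\bar f_L(1,s')-\bar f_L(0,s')]\,ds'=\mu_x(H)\int_0^1[\bar f_H(s,1)-\bar f_H(s,0)]\,ds.$$

The right side does not depend on $\delta$. The integral on the left is the expectation of $D(x,\cdot)$ when coordinate $j\in S$ has law $(1-\delta)Q_L+\delta\mathbf 1_{r_j}$ and the other coordinates have law $Q_L$, independently. This expectation is a polynomial in $\delta$. It is constant near zero, so it is constant. Its values at $\delta=0$ and $\delta=1$ are $E_LD(x,\cdot)$ and $E_L[D(x,\cdot)\mid r_S]$. ∎

### 6.2 Completing the Proof

Label the two states so that $\lambda(H)\le\lambda(L)$, and let

$$\Lambda(r)=\frac{\lambda(H)}{\lambda(L)}\prod_{j}\frac{Q_H(r_j)}{Q_L(r_j)}.$$

Give all buyers other than $i$ the zero type. Efficiency requires $f=1$ when $\Lambda(r)(s-\frac12)+(s'-\frac12)$ is positive and $f=0$ when it is negative. Hence $D(r)=\min\{1,\Lambda(r)\}$.

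Let $x^-$ and $x^+$ minimize and maximize $Q_H/Q_L$. The minimum is below 1 and the maximum is above 1. Fix $r_i=x^-$ and $j\ne i$.

Changing $r_j$ from $x^-$ to $x^+$ never lowers $D$. It strictly raises $D$ when every other coordinate is $x^-$, an event of positive probability. So $D(x^-,\cdot)$ is not 1-invariant at $L$, and Lemma A completes the proof. ∎

## 7. Proof of Theorem 2

### 7.1 Preparatory Lemmas

In the next two lemmas, write $Q=Q_\theta$ and $\kappa=\kappa_\theta$.

**Lemma B.**

*(i) The function $\kappa$ is convex and lower semicontinuous, $0\le\kappa\le1$, and $\kappa(Q)=0$. Consequently $C_\theta(\varepsilon)\subseteq K_\theta(\varepsilon)$.*

*(ii) If $p$ has full support, there are an admissible $\varphi$, a number $\gamma\in[0,1)$ and $R\in\Delta(X)$ such that, with $V=\sum_xQ(x)\varphi(x)^2$ and $p'=Q(1+\varphi)^2/(1+V)$,*

$$p=\gamma R+(1-\gamma)p',\qquad\kappa(p)=\gamma+2(1-\gamma)\frac{V}{1+V}.$$

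*(iii) For all $p$, we have $1-B(p,Q)^2\le\kappa(p)\le2[1-B(p,Q)^2]$.*

*(iv) The sets $K_\theta(\varepsilon)$, $\theta\in\Theta$, are pairwise disjoint when $\varepsilon<h/2$. The threshold is well defined and satisfies (2).*

**Proof.** The function $\kappa$ is a supremum of linear functions. The choice $\varphi=0$ is admissible, and $2\varphi/(1+\varphi)\le\min\{1,2\varphi\}$. This proves (i).

For admissible $\varphi$, we have $\sum Q(1+\varphi)=1$. The Cauchy–Schwarz inequality then gives $B(p,Q)^2\le\sum p/(1+\varphi)$. The objective in (1) equals $2-2\sum p/(1+\varphi)$, so the upper bound in (iii) follows.

For (ii), let

$$\varphi(x)=\min\Big\{1,\ \tau^{-1}\sqrt{p(x)/Q(x)}-1\Big\}.$$

As $\tau$ runs over $(0,\infty)$, the $Q$-mean of $\varphi$ moves continuously from $1$ toward $-1$. Choose $\tau$ to make it zero. Put

$$y=\tau^2Q(1+\varphi)^2=\min\{p,4\tau^2Q\},\qquad1-\gamma=\sum_xy(x)=\tau^2(1+V).$$

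Then $y=(1-\gamma)p'$, and $p-y=\gamma R$ for some $R\in\Delta(X)$. Since $\varphi=1$ wherever $p>y$, the objective in (1) at this $\varphi$ equals

$$\gamma+2\tau^2\sum Q\varphi(1+\varphi)=\gamma+2\tau^2V=\gamma+2(1-\gamma)\frac V{1+V}.$$

Conversely, (i) gives $\kappa(p)\le\gamma+(1-\gamma)\kappa(p')$. Also $\kappa(p')\le2V/(1+V)$, because $B(p',Q)^2=1/(1+V)$. This proves (ii).

The same calculation gives $\kappa(p)=1-\tau^2+\tau^2V\ge1-\tau^2$, and $\tau=\sum\sqrt{yQ}\le B(p,Q)$. This is the lower bound in (iii) when $p$ has full support. For general $p$, apply it to $(1-\delta)p+\delta Q$, where $\kappa$ is at most $\kappa(p)$ by (i), and let $\delta\downarrow0$.

For (iv), suppose $p\in K_\theta(\varepsilon)\cap K_{\theta'}(\varepsilon)$ with $\theta\neq\theta'$. By (iii), the unit vector $\sqrt p$ makes an angle of at most $\arcsin\sqrt\varepsilon$ with each of $\sqrt{Q_\theta}$ and $\sqrt{Q_{\theta'}}$. Hence

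$$B(Q_\theta,Q_{\theta'})\ge\cos(2\arcsin\sqrt\varepsilon)=1-2\varepsilon,$$

and so $\varepsilon\ge h/2$.

The set of $\varepsilon$ in Definition 3 is closed, by lower semicontinuity and compactness. By (i) and the preceding paragraph, its elements are at least $h/2$. It contains $1/2$, as the point $(Q_\theta+Q_{\theta'})/2$ shows. It also contains $\kappa_{\theta'}(Q_\theta)$ for every $\theta\ne\theta'$, as the point $Q_\theta$ shows. For the closest pair of states, this number is at most $4h$ by (iii). ∎

**Lemma C.** *Let $D:X^\ell\to[-1,1]$ be $k$-invariant at $\theta$. If $p$ has full support and $\ell\kappa(p)<k$, then*

$$|E_pD-E_QD|\le4\exp\Big(-\frac{(k-\ell\kappa(p))^2}{4\ell}\Big).$$

**Proof.** Use the decomposition in Lemma B(ii), and put $\tilde D=D-E_QD$. To draw a profile from $p$, place each coordinate in a random set $S$ independently with probability $\gamma$. Draw the coordinates in $S$ from $R$ and the others from $p'$.

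Fix $S$ and $r_S$. On the remaining coordinates, the product of copies of $p'$ has density $\Psi^2$ with respect to the product of copies of $Q$, where

$$\Psi=\prod_{j\notin S}\frac{1+\varphi(r_j)}{\sqrt{1+V}}=(1+V)^{-(\ell-|S|)/2}\sum_{J:\,J\cap S=\emptyset}\ \prod_{j\in J}\varphi(r_j).$$

The terms are orthogonal under $Q$. The squared norm of term $J$ is the probability of obtaining $J$ when each coordinate outside $S$ is selected independently with probability $V/(1+V)$.

Let $\Psi_0$ be the sum of the terms with $|S|+2|J|\le k$, and zero if there are none. Treating $J$ as random in the way just described,

$$\|\Psi-\Psi_0\|_2^2=\Pr(|S|+2|J|>k\mid S).$$

Each term of $\Psi_0^2$ depends on at most $k-|S|$ coordinates. Invariance therefore gives $E_Q[\tilde D\Psi_0^2\mid r_S]=0$. Since $|\tilde D|\le2$ and $\|\Psi+\Psi_0\|_2\le2$,

$$\big|E_{p'}[\tilde D\mid r_S]\big|=\big|E_Q[\tilde D(\Psi^2-\Psi_0^2)\mid r_S]\big|\le4\|\Psi-\Psi_0\|_2.$$

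Averaging and applying Jensen's inequality, we obtain

$$|E_p\tilde D|\le4\Pr(|S|+2|J|>k)^{1/2}.$$

The variable $|S|+2|J|$ is a sum of $\ell$ i.i.d. variables in $[0,2]$. By Lemma B(ii), each has mean $\kappa(p)$. Hoeffding's inequality gives the result. ∎

### 7.2 Completing the Proof

Choose distinct states $H,L$, a number $\gamma_0\in[0,\varepsilon)$ and $R\in\Delta(X)$ such that, with $p_\theta=(1-\gamma_0)Q_\theta+\gamma_0R$,

$$\kappa_L(p_H)<\varepsilon.$$

For the first assertion of the theorem, take $\gamma_0=\varepsilon^*$. For the second, take $\gamma_0=0$. By Lemma B(i), we also have $\kappa_L(p_L)\le\gamma_0<\varepsilon$.

*Part 1: A random problem.* Give each buyer a type from Section 6.1, with $s$ uniform on $\{0,1\}$ and $s'$ uniform on $[0,1]$. With probability $\gamma_0$, make him a liar who always reports one signal, drawn in advance from $R$. All these draws are independent. In state $\theta$, reported signals are then i.i.d. with law $p_\theta$ and are independent of types.

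The optimal surplus is $\sum_i(u_{ii}(\theta)-M/2)^+$, and any assignment $z$ yields at most $\sum_i(u_{ii}(\theta)-M/2)z_{ii}$. The loss is therefore at least the sum over $i$ of the nonnegative quantities

$$(u_{ii}(\theta)-M/2)^+-(u_{ii}(\theta)-M/2)z_{ii}. \tag{4}$$

*Part 2: The loss on one buyer.* Condition on $t_{-i}$ and $r_i=x$. Let $l_\theta\ge0$ be the conditional expectation of (4) in state $\theta$, and let $d_\theta=E_{p_\theta}D(x,\cdot)$.

By Lemmas A and C with $\ell=n-1$, both $d_H$ and $d_L$ are within $o(1)$ of $E_LD(x,\cdot)$. The error is uniform over mechanisms, $i$, $x$ and $t_{-i}$.

In state $H$, a mistake costs $M/2$, and the two values of $s$ are equally likely. Thus

$$l_H=\tfrac M4(1-d_H).$$

In state $L$, the correct decision does not depend on $s$. Let $G(s')\in[0,1]$ be the positive part of $E_{p_L}[f(1,s';x,\cdot)-f(0,s';x,\cdot)]$. For $s'\ne1/2$, the probabilities of a mistake at $(1,s')$ and at $(0,s')$ sum to at least $G(s')$. Hence

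$$l_L\ge\tfrac M2\int_0^1|s'-\tfrac12|\,G(s')\,ds'\ge\tfrac M2\int_0^1\Big[\tfrac12G(s')-\big(\tfrac12-|s'-\tfrac12|\big)\Big]ds'\ge\tfrac M4d_L-\tfrac M8.$$

It follows that $l_H+l_L\ge M/8-o(1)$.

*Part 3: Summing over buyers.* Since $l_H$ and $l_L$ are nonnegative, the expected loss in the random problem is at least

$$n\Big(\frac M8-o(1)\Big)\sum_x\min\{\lambda(H)p_H(x),\ \lambda(L)p_L(x)\}.$$

The loss never exceeds $nM$, and the probability of more than $k$ liars tends to zero. So some realization of the types and of at most $k$ liars' strategies has expected loss at least $cn$, for a fixed $c>0$. When $\gamma_0=0$, there are no liars. ∎

## 8. Proof of Theorem 3

### 8.1 Preparatory Lemmas

For a signed measure $\nu$ on $X^n$, let $\|\nu\|=\sum_r|\nu(r)|$. Let $\mathcal M_\theta$ be the linear span of the distributions in which at most $k+1$ coordinates are fixed and the others are i.i.d. with law $Q_\theta$. For a count vector $\alpha$, let $X_\alpha$ be the set of profiles in which each signal $x$ occurs $\alpha_x$ times.

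**Lemma D.** *Let $\varepsilon<\varepsilon'<1$ and $k=\lfloor\varepsilon n\rfloor$. There is $c>0$ such that, for all large $n$,*

$$|\nu(X_\alpha)|\le e^{-cn}\|\nu\|\qquad\text{whenever }\nu\in\mathcal M_\theta\text{ and }\kappa_\theta(\alpha/n)>\varepsilon'.$$

**Proof.** Write $Q=Q_\theta$. Fix $\delta\in(0,1)$ with $\varepsilon'':=(1-\delta)\varepsilon'>\varepsilon$. Take an admissible function whose value in (1) at $p=\alpha/n$ exceeds $\varepsilon'$, and multiply it by $1-\delta$. The map $\varphi\mapsto2\varphi/(1+\varphi)$ is concave and vanishes at zero. The resulting $\varphi$ therefore satisfies

$$|\varphi|\le1-\delta,\qquad\sum_xQ(x)\varphi(x)=0,\qquad\sum_x\alpha_x\frac{1-\varphi(x)}{1+\varphi(x)}\le(1-\varepsilon'')n. \tag{5}$$

For $w\in(1-\delta,1)$, put

$$y_x=\frac{\varphi(x)+w}{1+w\varphi(x)}\in(0,1).$$

Consider the polynomial

$$\Phi(\zeta)=\sum_r\nu(r)\prod_j\zeta_{r_j}=\sum_{\alpha'}\nu(X_{\alpha'})\zeta^{\alpha'},\qquad\zeta\in\mathbb C^X.$$

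We have $|\Phi(\zeta)|\le\|\nu\|$ when all $|\zeta_x|\le1$. Moreover, $\Phi$ is divisible by $(\sum_xQ(x)\zeta_x)^{n-k-1}$, because this is true for each distribution spanning $\mathcal M_\theta$. We claim that

$$|\Phi(\zeta)|\le w^{n-k-1}\|\nu\|\qquad\text{whenever }|\zeta_x|=y_x\text{ for all }x. \tag{6}$$

Fix such a $\zeta$. The automorphism $T_x(\omega)=(\zeta_x+\omega)/(1+\bar\zeta_x\omega)$ of the unit disc maps $\{|\omega|\le w\}$ onto a closed disc. The modulus $o_x$ of its center and its radius $\rho_x$ are

$$o_x=\frac{y_x(1-w^2)}{1-w^2y_x^2},\qquad\rho_x=\frac{w(1-y_x^2)}{1-w^2y_x^2}.$$

Their difference is $o_x-\rho_x=(y_x-w)/(1-wy_x)=\varphi(x)$. By (5), $\sum Q(x)o_x=\sum Q(x)\rho_x$.

The $Q$-weighted Minkowski sum of these discs is a disc of radius $\sum Q(x)\rho_x$ whose center has modulus at most $\sum Q(x)o_x$. It therefore contains zero. Choose $\omega_x$ with $|\omega_x|\le w$ and $\sum_xQ(x)T_x(\omega_x)=0$, and define

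$$F(\tau)=\Phi\big((T_x(\tau\omega_x/w))_{x\in X}\big).$$

This function is analytic on the closed unit disc and bounded there by $\|\nu\|$. It vanishes to order at least $n-k-1$ at $\tau=w$, and $F(0)=\Phi(\zeta)$. Divide $F$ by $[(\tau-w)/(1-w\tau)]^{n-k-1}$, which has modulus one on the unit circle. The maximum principle then gives (6).

By (6) and Cauchy's estimate for coefficients,

$$|\nu(X_\alpha)|\le\|\nu\|\,w^{n-k-1}\prod_xy_x^{-\alpha_x}.$$

Put $w=e^{-\sigma}$. Taylor's theorem gives

$$-\log y_x\le\sigma\frac{1-\varphi(x)}{1+\varphi(x)}+c_1\sigma^2\qquad\text{for }0<\sigma\le\sigma_0,$$

where $c_1$ and $\sigma_0$ depend only on $\delta$. Together with (5), this yields

$$|\nu(X_\alpha)|\le\|\nu\|\exp\big(\sigma-\sigma(\varepsilon''-\varepsilon)n+c_1\sigma^2n\big).$$

A sufficiently small fixed $\sigma$ proves the lemma. ∎

**Lemma E.** *Under either hypothesis of Theorem 3, there is $c>0$ with the following property. For all large $n$, there are pairwise disjoint sets $A_\theta\subseteq X^n$ and functions $D_\theta:X^n\to\mathbb R$ such that, with $\eta=e^{-cn}$, for all $|S|\le k+1$ and all $r_S$:*

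*(a) $E_\theta[\mathbf 1_{A_\theta}\mid r_S]\ge1-\eta$;*

*(b) $|D_\theta-\mathbf 1_{A_\theta}|\le\eta$ everywhere;*

*(c) $E_{\theta'}[D_\theta\mid r_S]=0$ for every $\theta'\ne\theta$.*

**Proof.** Choose $\varepsilon'>\varepsilon$ that satisfies the same hypothesis. For each $\theta$, the $m$ sets

$$C_\theta(\varepsilon')\quad\text{and}\quad K_{\theta'}(\varepsilon'),\ \theta'\ne\theta, \tag{7}$$

are pairwise disjoint. This follows from Definition 3 under the first hypothesis, and from Lemma B(i) and (iv) under the second.

Let $A_\theta$ be the set of profiles whose empirical distribution lies in $C_\theta(\varepsilon')$. These sets are disjoint by (7) and Lemma B(i). A profile belongs to $A_\theta$ exactly when each $x$ occurs at least $(1-\varepsilon')nQ_\theta(x)$ times. At least $(1-\varepsilon)n-1$ coordinates lie outside $S$, so Hoeffding's inequality gives (a).

Fix $\theta$, and let $\nu=\sum_{\theta'\ne\theta}\nu_{\theta'}$ with $\nu_{\theta'}\in\mathcal M_{\theta'}$. We claim that, after decreasing $c$ if necessary,

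$$|\nu(A_\theta)|\le\eta\|\nu\|. \tag{8}$$

Averaging over permutations of the coordinates preserves each $\mathcal M_{\theta'}$, preserves $\nu(A_\theta)$ and does not increase $\|\nu\|$. We may therefore assume that every $\nu_{\theta'}$ is constant on each $X_\alpha$.

There are at most $(n+1)^{|X|}$ count vectors. By Lemma D, the restriction of $\nu_{\theta'}$ to profiles with empirical distribution outside $K_{\theta'}(\varepsilon')$ has norm at most $\eta_0\|\nu_{\theta'}\|$, where $\eta_0$ is exponentially small. Disjointness in (7) now gives

$$|\nu(A_\theta)|\le\eta_0\sum_{\theta'\ne\theta}\|\nu_{\theta'}\|,\qquad\|\nu\|\ge(1-2\eta_0)\sum_{\theta'\ne\theta}\|\nu_{\theta'}\|.$$

This proves (8).

By the Hahn–Banach theorem, the functional $\nu\mapsto-\nu(A_\theta)$ on $\sum_{\theta'\ne\theta}\mathcal M_{\theta'}$ is represented by a function $e_\theta$ on $X^n$ with $|e_\theta|\le\eta$. Then $D_\theta=\mathbf 1_{A_\theta}+e_\theta$ satisfies (b) and (c). ∎

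### 8.2 Completing the Proof

*Part 1: VCG in a known state.* Given reported types $t'$, let $z^\theta$ maximize $W(\cdot,\theta;t')$, with ties broken in a fixed order. Define

$$\pi_i^\theta=g_i(z^\theta,\theta;t_i')-\Big[W(z^\theta,\theta;t')-\max_{z\in Z_{-i}}W(z,\theta;t')\Big].$$

A buyer of true type $t_i$ who faces this assignment and payment in state $\theta$ obtains

$$U_i^\theta:=g_i(z^\theta,\theta;t_i)-\pi_i^\theta=W(z^\theta,\theta;t_i,t'_{-i})-\max_{z\in Z_{-i}}W(z,\theta;t').$$

The last term does not depend on $t_i'$. Hence $t_i'=t_i$ maximizes $U_i^\theta$ and makes it nonnegative.

Externality costs are nonnegative, so deleting $i$'s match from $z^\theta$ lowers reported surplus by at most

$$g_i(z^\theta,\theta;t'_i)-\sum_jv_{ij}(\theta)z_{ij}^\theta\le M.$$

Consequently $U_i^\theta\le M$ when $t_i'=t_i$, and for all reports

$$\pi_i^\theta\ge\sum_jv_{ij}(\theta)z^\theta_{ij}. \tag{9}$$

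*Part 2: The mechanism.* We would like to choose $z^\theta$ with probability $D_\theta(r)$, but these weights can be slightly negative. We construct a lottery with equivalent incentives.

Let $\chi(z)$ be the vector of all entries $z_{ij}$ and all products $z_{ij}z_{i'j'}$ with $i\ne i'$ and $j\ne j'$. Gross payoffs and seller costs are linear in $\chi(z)$. Let $Z_2$ be the set of assignments with one or two matches, so that $|Z_2|\le n^4$. If $z$ has $|z|$ matches, then

$$\chi(z)=\sum_{z'\in Z_2}\beta(z',z)\chi(z').$$

Here $\beta(z',z)$ equals 1 if $z'$ consists of two matches of $z$, equals $2-|z|$ if $z'$ consists of one match of $z$, and is zero otherwise. The identity holds because each match of $z$ lies in $|z|-1$ pairs. Note that $|\beta|\le n$.

Put $\delta=2mn^5\eta$, which is less than 1 for large $n$, and recall that $e_\theta=D_\theta-\mathbf 1_{A_\theta}$. The lottery places

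- weight $(1-\delta)\mathbf 1_{A_\theta}(r)$ on $z^\theta$, for each $\theta$;
- additional weight $(1-\delta)\big[mn\eta+\sum_\theta e_\theta(r)\beta(z',z^\theta)\big]$ on each $z'\in Z_2$;
- the remaining weight on the empty assignment.

Each bracket lies in $[0,2mn\eta]$. The first two groups of weights are thus nonnegative and sum to at most $(1-\delta)(1+\delta)\le1$. The expectation of $\chi$ under the lottery is

$$(1-\delta)\sum_\theta D_\theta(r)\chi(z^\theta)+(1-\delta)mn\eta\sum_{z'\in Z_2}\chi(z'). \tag{10}$$

The second term does not depend on any report.

Buyer $i$ pays $(1-\delta)\sum_\theta D_\theta(r)\pi_i^\theta-\xi_i(r)$. As in DMP, the reward $\xi_i$ uses a spherical scoring rule:

$$\xi_i(r)=\sqrt\eta\,\Big[1+\sum_\theta\mathbf 1_{A_\theta}(r)\frac{\mu_{r_i}(\theta)}{\|\mu_{r_i}\|_2}\Big].$$

*Part 3: Dominance.* Let a set $S$ of at most $k$ opponents use arbitrary strategies, and let $i$ report $(r_i,t_i')$. Condition on $\theta$, $b_i$ and $b_S$. All reported types and the signal reports $r_{S\cup\{i\}}$ are then fixed. The remaining signal reports are i.i.d. with law $Q_\theta$.

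By Lemma E(c), every term belonging to a state other than $\theta$ has expectation exactly zero, both in (10) and in the weighted VCG payment. Buyer $i$'s conditional expected payoff is therefore

$$(1-\delta)\,d\,U_i^\theta+\Gamma_i+E_\theta[\xi_i\mid r_{S\cup\{i\}}]. \tag{11}$$

Here $d=E_\theta[D_\theta\mid r_{S\cup\{i\}}]\in[1-2\eta,1+\eta]$. The term $\Gamma_i$ comes from the second part of (10). It does not depend on reports, and $|\Gamma_i|\le Mmn^5\eta$.

The reported type $t_i'$ enters (11) only through $U_i^\theta$, and $d>0$. So $t_i'=t_i$ is optimal for every $r_i$. With that type report, changing $r_i$ changes the first term by at most $3M\eta$.

By Lemma E(a), the last term of (11) is within $\eta^{3/2}$ of $\sqrt\eta\,[1+\mu_{r_i}(\theta)/\|\mu_{r_i}\|_2]$. Now average over $\theta$ and $b_S$ given $b_i$. A false signal report lowers the expected reward by at least $\sqrt\eta\,(c_2-2\eta)$, where

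$$c_2=\min_{x\ne x'}\Big[\|\mu_x\|_2-\frac{\langle\mu_x,\mu_{x'}\rangle}{\|\mu_{x'}\|_2}\Big].$$

The posteriors are distinct probability vectors, so $c_2>0$ by Cauchy–Schwarz. For large $n$, we have $\sqrt\eta\,(c_2-2\eta)>3M\eta$. The mechanism is therefore $k$-dominant.

*Part 4: The remaining properties.* In state $\theta$, the assignment is $z^\theta$ with probability at least $(1-\delta)(1-\eta)$. Since $|W|=O(n^2)$, the $k$-loss is exponentially small.

By (11), a truthful buyer's conditional expected payoff is at least $\sqrt\eta-Mmn^5\eta$, which is positive for large $n$.

Finally, condition on $\theta$ and the deviators' signals. By (9), (10) and Lemma E, the expected weighted VCG payments cover the expected seller cost arising from the first part of (10). The expected deficit is thus at most $2Mmn^5\eta+2n\sqrt\eta$.

Decreasing $c$ to absorb the polynomial factors proves the theorem. ∎

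## 9. Discussion

1. The negative results concern exact incentives. Suppose only that the sets $C_\theta(\varepsilon')$ are disjoint for some $\varepsilon'>\varepsilon$. Run the state-$\theta$ VCG mechanism when $r\in A_\theta$, and assign nothing if $r$ lies in none of these sets. The proof of Lemma E(a) still applies, so both the $k$-loss and the gain from misreporting against $k$ deviators are exponentially small. For fractions strictly between the two rows of the table in the Introduction, removing this exponentially small gain costs surplus of order $n$.

2. The proof of Theorem 3 conditions on the state and on the deviators' signals. The deviators may therefore pool their signals, coordinate their reports and even know the state. The proof does require that they not observe the signals of the buyer's truthful opponents.

3. Our mechanism gives up some features of DMP's. It uses lotteries, and its participation and budget guarantees hold in expectation over the truthful buyers' signals rather than at every signal profile. Theorem 1 shows that exact efficiency must be given up. We have not shown that these other concessions are necessary.

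4. Two gaps remain. With three or more states, we locate the largest tolerable fraction only within $[h/2,\varepsilon^*]$. With two states, if efficiency is evaluated only when everyone is truthful, our results place the largest tolerable fraction between $\varepsilon^*$ and $\min_{\theta\ne\theta'}\kappa_{\theta'}(Q_\theta)$. In the example of Section 5.3, the ratio of these two numbers tends to one as $a\downarrow1/2$.

## References

Benjamini, I., O. Gurel-Gurevich and R. Peled (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bergemann, D., M. Bojko, P. Dütting, R. Paes Leme, H. Xu and S. Zuo (2024). Data-driven mechanism design: Jointly eliciting preferences and information. arXiv:2412.16132.

Daddario, T., R. P. McLean and A. Postlewaite (2023). An assignment problem with interdependent valuations and externalities. arXiv:2305.01477.

Doghmi, A. and A. Ziad (2007). Fault tolerant Bayesian implementation in exchange economies. MPRA Paper 67353.

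Eliaz, K. (2002). Fault tolerant implementation. *Review of Economic Studies* 69, 589–610.

Gerardi, D., R. McLean and A. Postlewaite (2009). Aggregation of expert opinions. *Games and Economic Behavior* 65, 339–371.

Jehiel, P., M. Meyer-ter-Vehn, B. Moldovanu and W. R. Zame (2006). The limits of ex post implementation. *Econometrica* 74, 585–610.

Jehiel, P. and B. Moldovanu (2001). Efficient design with interdependent valuations. *Econometrica* 69, 1237–1259.

Lavi, R. and C. Swamy (2011). Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58(6).

McLean, R. and A. Postlewaite (2004). Informational size and efficient auctions. *Review of Economic Studies* 71, 809–827.

McLean, R. P. and A. Postlewaite (2015). Implementation with interdependent valuations. *Theoretical Economics* 10, 923–952.

McLean, R. P. and A. Postlewaite (2017). A dynamic non-direct implementation mechanism for interdependent value problems. *Games and Economic Behavior* 101, 34–48.

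McLean, R. P. and A. Postlewaite (2024). Information requirements for mechanism design. PIER Working Paper 24-035.

Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *Proceedings of FOCS*.

Polyanskiy, Y. and A. Samorodnitsky (2019). Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. *Journal of Functional Analysis* 277. arXiv:1606.07491.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *Proceedings of COLT*.

Schoenebeck, G., F.-Y. Yu and Y. Zhang (2021). Information elicitation from rowdy crowds. *Proceedings of the Web Conference*.
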